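# NEAR-OPTIMAL REGULAR MIXING OF TWO REVERSIBLE DECISION RULES WITH FLOW REWARDS

Claude

*Autonomous unpublished manuscript*

This article concerns Markov decision processes in which one of two given decision rules is chosen at each epoch, without observing the state, to maximize the long-run average reward. We assume that the problem is reversible in the following sense: a vector of state characteristics relaxes under both rules by self-adjoint operators with eigenvalues in $[0,1)$, and the reward measures the flow between the two equilibria. The number of states is arbitrary, and no threshold, order, or multimodularity condition is imposed. We prove that the performance of a regular sequence is concave in its density and never below that of the Bernoulli policy. At every density, a regular sequence obtains at least 98% of the largest possible gain over time sharing, whereas the Bernoulli policy may obtain only 50%. It is exactly optimal at the densities $2/n$ and $1-2/n$, at all densities close enough to 0 or 1, and at all densities if the operators commute or their product has spectral radius at most $1/17$. Exact optimality in the remaining cases is left open. The method also gives an arithmetic-geometric mean inequality for regular products of two positive semidefinite matrices.

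## 1. INTRODUCTION

A controller of a Markov decision process (MDP) often has only a few simple decision rules available, and can improve on all of them by changing from one to another. Van der Laan [17] formalized this as a $\mathcal D$ restricted MDP. For $\mathcal D=\{d^1,d^2\}$, a mixing policy is an infinite sequence of ones and zeros, fixed in advance, where 1 stands for $d^1$ and 0 for $d^2$. Its performance is the lower limit of the expected average reward. Its density, if it exists, is the limiting fraction of ones. The following example will accompany the general results.

*Example 1:* A buffer for one item operates in a random environment. The environment is a finite stationary Markov chain with law $\pi>0$. Its transition matrix $M$ is reversible and has nonnegative eigenvalues, as is the case for any reversible continuous-time chain observed at equal intervals.

In each time slot, the environment first moves, say to $y$. Under $d^1$ (unload), an item in the buffer is then delivered with probability $\alpha_1(y)>0$. Under $d^2$ (load), an empty buffer is filled with probability $\alpha_2(y)>0$. Neither the buffer nor the environment is observed, and the throughput is to be maximized. With one environment state, $\alpha_1=0.2$, $\alpha_2=0.3$, and a reward of 5 per delivery, this is the machine repair example of [17]. In general, no relation between $M$, $\alpha_1$, and $\alpha_2$ is assumed.

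There are two standard ways to use $d^1$ a fraction $\theta$ of the time. The Bernoulli policy chooses it independently with probability $\theta$ at each epoch. A regular policy spreads it as evenly as possible.

**DEFINITION 2:** *A sequence of zeros and ones is regular of density $\theta$ if, for every $n$, the number of ones among any $n$ consecutive terms differs from $n\theta$ by less than 1.*

Let $g(\theta)$ and $h(\theta)$ be the performances of the Bernoulli and regular policies. Let $h^*(\theta)$ be the supremum of the performances of all mixing policies of density $\theta$. Three questions arise from [17]. When is $h\ge g$? How much is lost by searching only among regular sequences? Can anything be said for more than two states? The optimality theorem in [17] is for two states and assumes, among other things, that a threshold policy is optimal.

Earlier optimality proofs rest on convexity or on an ordering of states. Hajek [8] and Altman, Gaujal, and Hordijk [1] used multimodularity, Hubbard [9] treated convex pair interactions, and Dance and Silander [6] treated a one-dimensional information state. In Example 1, the information state has arbitrary dimension and is acted on by noncommuting matrices. Some structural assumption is unavoidable, since optimizing general unobservable MDPs is undecidable [13].

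Reversibility has been used in Monte Carlo theory to compare alternation of two kernels with random choice. See Greenwood, McKeague, and Wefelmeyer [7] and Andrieu [3] for asymptotic variances at $\theta=1/2$, and Qin and Jones [15] and Qin [14] for two-component Gibbs samplers with other selection probabilities. Our comparison of $h$ and $g$ at $\theta=1/2$ is the counterpart of the one in [3].

We address the three questions for reversible problems, which are defined in Section 2 and include Example 1. The main idea is that the Euclidean algorithm, which is well known to generate regular sequences [12], can be carried out within the class of reversible problems. Section 3 shows that each step of the algorithm improves the Bernoulli policy, so that $h\ge g$. Section 4 bounds the performance of arbitrary policies and contains the main result, Theorem 17. For Example 1, these results give

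$$g(\theta)\le h(\theta)\qquad\text{and}\qquad 0.98\,h^*(\theta)\le h(\theta)\le h^*(\theta)$$

for every $\theta$, whatever the size of the environment and however slowly it mixes. Section 5 gives conditions for exact optimality, and Section 6 discusses what remains open.

## 2. REVERSIBLE DECISION RULES

### 2.1. The Class of Problems

Let $P_a$ and $R_a$ be the transition matrix and reward vector of $d^a$ on a finite state space. Let $\mathcal X$ be a convex set of state distributions that contains the initial distribution and is mapped into itself by $P_1$ and $P_2$.

**DEFINITION 3:** *The problem is reversible if there are a Euclidean space $E$, affine maps $\xi:\mathcal X\to E$ and $\psi:\mathcal X\to\mathbb R$, self-adjoint operators $Q_a$ on $E$ with eigenvalues in $[0,1)$, points $z_a\in E$, and numbers $c_a$ such that, for $a=1,2$ and $\mu\in\mathcal X$,*

$$\xi(\mu P_a)=z_a+Q_a(\xi(\mu)-z_a),\tag{1}$$

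$$\mu\cdot R_a=c_a+\langle z_a,\xi(\mu P_a)-\xi(\mu)\rangle+\psi(\mu P_a)-\psi(\mu).\tag{2}$$

Condition (2) restricts the rewards. Apart from constants and telescoping terms, they measure the displacement along $z_1-z_2$ that occurs under $d^1$. The terms in $\psi$ do not affect performances and are omitted below.

The number $c_a$ is the performance of always using $d^a$. Time sharing, which uses each rule for longer and longer stretches, has performance

$$c(\theta)=\theta c_1+(1-\theta)c_2.$$

The *gain* of a policy of density $\theta$ is its performance minus $c(\theta)$.

*Example 4:* In Example 1, let $\mathcal X$ consist of the distributions with environment marginal $\pi$, and let $E=L^2(\pi)$. Let $f(y)$ be the conditional probability that the buffer is full, given environment $y$. By reversibility, unloading sends $f$ to $(1-\alpha_1)Mf$, and loading sends $\mathbf 1-f$ to $(1-\alpha_2)M(\mathbf 1-f)$. Thus, (1) holds with

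$$\xi=M^{1/2}f,\qquad Q_a=M^{1/2}\operatorname{diag}(1-\alpha_a)M^{1/2},\qquad z_1=0,\qquad z_2=\mathbf 1.$$

The buffer is full with probability $\langle\mathbf 1,\xi\rangle$. The expected reward is the decrease of this number under $d^1$ and is zero under $d^2$. Hence, (2) holds with $c_1=c_2=0$ and $\psi=-\langle\mathbf 1,\xi\rangle$.

### 2.2. Blocks and Periodic Policies

Write $T[x]=\langle x,Tx\rangle$. A *block* is a triple $A=(Q_A,z_A,c_A)$ with $Q_A$ self-adjoint and $0\le Q_A<I$. Applying $A$ at $x\in E$ moves $x$ to

$$F_A(x)=z_A+Q_A(x-z_A)$$

and earns $c_A+\langle z_A,F_A(x)-x\rangle$. We put

$$\gamma_A(x)=c_A+(I-Q_A)[x-z_A],\qquad C_A=(I+Q_A)(I-Q_A)^{-1}\ge I.$$

For real $s>0$, let $A^s=(Q_A^s,z_A,sc_A)$. Applying $A^s$ and then $A^t$ has the same effect and total reward as applying $A^{s+t}$. By $A^0$ we mean doing nothing, with $Q_A^0=I$ and $\gamma_{A^0}=0$.

A reversible problem gives a pair of blocks, $A$ for $d^1$ and $B$ for $d^2$. The functions $g$, $h$, $h^*$, and $c$ make sense for any pair of blocks, and all results about them below are for such a pair.

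A *word* $w$ is a finite succession of blocks. Since the maps $F$ are contractions, repeating $w$ has a unique periodic orbit. Let $D(w)$ be the reward of one passage through $w$ along this orbit. It is invariant under cyclic shifts of $w$.

**LEMMA 5:** *The total reward of a mixing policy over its first $n$ epochs differs by $O(1)$ from $D(w)$, where $w$ consists of its first $n$ letters. The bound is uniform in the policy. Moreover, $h$ is well defined and continuous on $[0,1]$.*

PROOF: A sufficiently large ball is invariant under $F_A$ and $F_B$ and contains the initial point and all periodic orbits. Two trajectories driven by the same letters approach each other geometrically, and the rewards are affine. This proves the first assertion.

For the same reason, the reward at an epoch is uniformly approximated, as $n\to\infty$, by a function of the last $n$ letters. The frequency of a given word in a regular sequence of density $\theta$ is the measure of the set of $\phi\in[0,1)$ for which the sequence $\lfloor t\theta+\phi\rfloor-\lfloor(t-1)\theta+\phi\rfloor$ begins with that word (see [12]). This measure is continuous in $\theta$. Thus, $h$ is a uniform limit of continuous functions. ■

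Regular sequences of the same rational density have the same period cycle up to a shift. For nonnegative integers $p,q$, not both zero, we write

$$H_{A,B}(p,q)=(p+q)\,h\big(p/(p+q)\big).$$

This is the value of $D$ on a regular cycle with $p$ letters $A$ and $q$ letters $B$.

## 3. REGULAR POLICIES VERSUS BERNOULLI POLICIES

### 3.1. The Euclidean Algorithm on Blocks

Denote the succession $A^{1/2},B,A^{1/2}$ by $A\circ B$.

**LEMMA 6:** *The succession $A\circ B$ acts as a single block, with*

$$Q_{A\circ B}=Q_A^{1/2}Q_BQ_A^{1/2},\qquad \gamma_{A\circ B}(x)=\gamma_A(x)+\gamma_B(F_{A^{1/2}}(x)).\tag{3}$$

PROOF: For a block $(Q,z,c)$, put $b=(I-Q)z$ and $k=c+\langle z,b\rangle$. Its map, reward, and function $\gamma$ are

$$Qx+b,\qquad k-\langle b,x\rangle,\qquad k-2\langle b,x\rangle+(I-Q)[x].\tag{4}$$

Conversely, every triple $(Q,b,k)$ with $0\le Q<I$ arises in this way.

Moving the origin changes the reward of every succession by the same linear function of its total displacement, so we may assume $z_A=0$. Put $T=Q_A^{1/2}$, and let $b,k$ belong to $B$. Then $A\circ B$ sends $x$ to $TQ_BTx+Tb$ and earns $c_A+k-\langle Tb,x\rangle$. By (4), it is a block with

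$$\gamma_{A\circ B}(x)=c_A+|x|^2-|Tx|^2+\gamma_B(Tx),$$

which is (3). ■

For real $k\ge0$, put $N_k=B\circ A^k$, so that $N_0=B$. Cutting every $B$ in half turns a cyclic word with $q\ge1$ letters $B$ into $N_{k_1}\cdots N_{k_q}$. Here, the $k_i\ge0$ are the numbers of letters $A$ between consecutive letters $B$.

**LEMMA 7:** *Let $p\ge q\ge1$ and $r=\lfloor p/q\rfloor$. Then*

$$H_{A,B}(p,q)=H_{A,A\circ B}(p-q,q),\tag{5}$$

$$H_{A,B}(p,q)=H_{N_{r+1},N_r}\big(p-rq,\,(r+1)q-p\big).\tag{6}$$

PROOF: Place the letters $B$ at the positions $\lfloor i(p+q)/q\rfloor$. The number of them in $n$ consecutive positions is the number of integers in a half-open interval of length $nq/(p+q)$. The sequence is therefore regular, and its run lengths are

$$k_i=\lfloor ip/q\rfloor-\lfloor(i-1)p/q\rfloor\ge1.\tag{7}$$

Attach half a letter $A$ to each side of every $B$. The remaining run lengths $k_i-1$ are those given by (7) for $(p-q,q)$, which proves (5). The numbers $k_i-r$ form a regular zero-one sequence of density $p/q-r$, which proves (6). ■

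For $\sigma\ge0$, define

$$\Gamma_\sigma(\theta)=2\theta(1-\theta)\,\big((1-\theta)C_A+\theta C_B+\sigma I\big)^{-1}[z_A-z_B].$$

Since $C_A,C_B\ge I$, we have

$$\Gamma_\sigma\ge\Gamma_0/(1+\sigma).\tag{8}$$

We will also use the least-squares formula

$$\min_x\{T_1[x]+T_2[Jx-z]\}=(JT_1^{-1}J^*+T_2^{-1})^{-1}[z],\tag{9}$$

valid for positive definite $T_1,T_2$ and arbitrary $J$.

**THEOREM 8:** *For every reversible problem and every $\theta\in[0,1]$,*

$$g(\theta)=c(\theta)+\Gamma_1(\theta),\qquad h(\theta)\ge c(\theta)+\Gamma_{|2\theta-1|}(\theta).$$

*In particular, $h(\theta)\ge g(\theta)$, with strict inequality if $0<\theta<1$ and $z_1\ne z_2$.*

PROOF: The Bernoulli policy averages the triples $(Q,b,k)$ in (4). Its performance is the reward at the fixed point of the averaged block, which is also the minimum of the averaged function $\gamma$. Thus,

$$g(\theta)=\min_x\{\theta\gamma_A(x)+(1-\theta)\gamma_B(x)\}.$$

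Using (9) and $(I-Q)^{-1}=(C+I)/2$ gives the formula for $g$.

Put $G_{A,B}(p,q)=\min_x\{p\gamma_A(x)+q\gamma_B(x)\}$, and let $p\ge q\ge1$. For $y=F_{A^{1/2}}(x)$, we have

$$\gamma_A(x)-\gamma_A(y)=(I-Q_A)^2[x-z_A]=|x-F_A(x)|^2.$$

Together with (3), this yields

$$\begin{aligned}(p-q)\gamma_A(x)+q\gamma_{A\circ B}(x)&=p\gamma_A(x)+q\gamma_B(y)\\&=p\gamma_A(y)+q\gamma_B(y)+p|x-F_A(x)|^2.\end{aligned}\tag{10}$$

Hence, $G_{A,A\circ B}(p-q,q)\ge G_{A,B}(p,q)$. A step of the Euclidean algorithm therefore does not decrease $G$, and by (5) it preserves $H$. For $q>p$, interchange the blocks. When $p$ or $q$ is zero, $H=G$. Induction on $p+q$, over all pairs of blocks, gives $H\ge G$.

Now apply this inequality to the pair $(A,A\circ B)$. For $\theta=p/(p+q)\ge1/2$, equation (5) and the first line of (10) give

$$h(\theta)\ge\min_x\{\theta\gamma_A(x)+(1-\theta)\gamma_B(F_{A^{1/2}}(x))\}.$$

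By (9) and $Q_A(I-Q_A)^{-1}=(C_A-I)/2$, the minimum is $c(\theta)+\Gamma_{2\theta-1}(\theta)$. Symmetry and continuity complete the proof. ■

### 3.2. An Inequality for Matrix Products

The same argument compares spectra. Let $\lambda_j$ denote the $j$th largest eigenvalue.

**THEOREM 9:** *Let $A$ and $B$ be positive semidefinite matrices. Let $W$ be the product of $p$ factors $A$ and $q$ factors $B$, ordered as a regular cycle. Then the eigenvalues of $W$ are nonnegative, and for every $j$,*

$$\lambda_j(W)^{1/(p+q)}\le\lambda_j\!\left(\frac{pA+qB}{p+q}\right).$$

PROOF: Suppose $p\ge q\ge1$, and put $B'=A^{1/2}BA^{1/2}$. The regrouping used for (5) shows that $W$ has the same characteristic polynomial as a regular product of $p-q$ factors $A$ and $q$ factors $B'$. Moreover,

$$pI-(p-q)A-qB'=A^{1/2}\big((p+q)I-pA-qB\big)A^{1/2}+p(I-A)^2.$$

If the left side is negative definite on a subspace, then $A^{1/2}$ maps that subspace injectively to one on which $(p+q)I-pA-qB$ is negative definite. A Euclidean step therefore does not increase the number of eigenvalues of the weighted mean that exceed 1.

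The algorithm ends with a power of one positive semidefinite matrix. Consequently, $W$ has nonnegative eigenvalues, and it has no more eigenvalues above 1 than the original mean has. Apply this to $A/\mu$ and $B/\mu$ for any $\mu$ greater than the $j$th eigenvalue of the mean. We obtain $\lambda_j(W)\le\mu^{p+q}$, as required. ■

For $p=q=1$, this is the inequality of Bhatia and Kittaneh [4]. Ando [2] gave a weighted version with fractional powers. Nonnegativity of the spectrum is known for products of two palindromes [10], which include regular cycles. A different extension, with many matrices and random orders, was conjectured in [16] and refuted in [11]. The order matters in Theorem 9: the inequality fails for $A^3B^3$ when $A$ and $B$ are projections on two lines at a small positive angle.

*Example 10:* Let a target move like the environment in Example 1, and let search rule $d^a$ detect it at $y$ with probability $\alpha_a(y)\in[0,1]$. With $Q_a$ as in Example 4, it survives the searches $a_1,\ldots,a_n$ with probability $\langle\mathbf 1,Q_{a_n}\cdots Q_{a_1}\mathbf 1\rangle$. Under Bernoulli search, the $n$th root of the survival probability tends to $\lambda_1(\theta Q_1+(1-\theta)Q_2)$, by the Perron–Frobenius theorem. Theorem 9 shows that, for rational $\theta$, regular search makes this probability decay at least as fast on the exponential scale.

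## 4. COMPARISON WITH ARBITRARY MIXING POLICIES

### 4.1. A Variational Formula

For a block $A$ and $m,m'\in E$, put

$$\Lambda_A(m,m')=c_A+2C_A^{-1}\Big[\frac{m+m'}2-z_A\Big]+\frac12C_A[m'-m],\qquad\Lambda_A(m)=\Lambda_A(m,m).$$

The following result is a form of the known variational principle for a nonsymmetric resolvent; compare [3].

**PROPOSITION 11:** *For a word $w=w_1\cdots w_n$ in arbitrary blocks,*

$$D(w)=\min_{m_0,\ldots,m_n:\ m_n=m_0}\ \sum_{t=1}^n\Lambda_{w_t}(m_{t-1},m_t).$$

*The minimum is attained at $m_t=(x_t+y_t)/2$, where $x_t=F_{w_t}(x_{t-1})$ and $y_{t-1}=F_{w_t}(y_t)$ are the forward and backward periodic orbits.*

PROOF: For a cyclic sequence $x$, write $\bar x=(x_{t-1}+x_t)/2$ and $\Delta x=x_t-x_{t-1}$. Any two cyclic sequences satisfy the telescoping identity

$$\sum_t\big(\langle\Delta x,\bar y\rangle+\langle\bar x,\Delta y\rangle\big)=0.\tag{11}$$

Let $C,z,c$ belong to $w_t$. The orbit equations read

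$$\bar x-z=-\tfrac12C\Delta x,\qquad\bar y-z=\tfrac12C\Delta y.\tag{12}$$

For $m=(x+y)/2$ and $v=(x-y)/2$, they give $\bar m-z=-\frac12C\Delta v$ and $\bar v=-\frac12C\Delta m$. The derivative of the objective at $m$, in a cyclic direction $e$, is therefore

$$-2\sum_t\big(\langle\Delta v,\bar e\rangle+\langle\bar v,\Delta e\rangle\big)=0.$$

By convexity, $m$ is a minimizer. The minimum equals

$$\sum_t\big(c-\langle\Delta v,\bar m-z\rangle-\langle\bar v,\Delta m\rangle\big)=\sum_t\big(c+\langle z,\Delta v\rangle\big).$$

Finally, (12) gives $\langle z,\Delta x+\Delta y\rangle=\langle\bar y,\Delta x\rangle+\langle\bar x,\Delta y\rangle$, whose sum is zero by (11). Thus, $\sum_t\langle z,\Delta v\rangle=\sum_t\langle z,\Delta x\rangle$, and the minimum is $D(w)$. ■

**COROLLARY 12:** *If $w$ has $p$ letters $A$ and $q$ letters $B$, then for every $m\in E$,*

$$pc_A+qc_B\le D(w)\le p\Lambda_A(m)+q\Lambda_B(m).\tag{13}$$

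*Moreover, $h^*\le c+\Gamma_0$, and*

$$D(AB)=\min_m\{\Lambda_A(m)+\Lambda_B(m)\}=c_A+c_B+2(C_A+C_B)^{-1}[z_A-z_B].\tag{14}$$

PROOF: The lower bound in (13) follows from $\Lambda\ge c$, and the upper bound from choosing $m_t$ constant. By (9),

$$\min_m\{\theta\Lambda_A(m)+(1-\theta)\Lambda_B(m)\}=c(\theta)+\Gamma_0(\theta).\tag{15}$$

Lemma 5 now gives the bound on $h^*$. At $\theta=1/2$, it agrees with the lower bound of Theorem 8, which proves (14). ■

By (8), the Bernoulli policy always obtains at least half of the optimal gain. This is sharp: for $\alpha_1=\alpha_2=1$ in Example 1, we have $g(1/2)=1/4$ and $h^*(1/2)=1/2$.

*Remark 13:* Consider a two-state problem with second eigenvalues in $[0,1)$, as in Theorem 32 of [17]. If mixing yields any positive gain, the problem is reversible. To see this, let $y$ be the probability of the second state, and let $y_a$ be its equilibrium value under $d^a$. If $y_1=y_2$, all gains vanish. Otherwise, the rewards can be written as $c_a+(\sigma y_a+\tau)\Delta y$ for suitable $\sigma,\tau$. For $\sigma\ge0$, take $\xi=\sqrt\sigma\,y$ and $\psi=\tau y$. For $\sigma<0$, the problem with negated rewards is reversible, so (13) excludes a positive gain.

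### 4.2. Optimization over Regular Sequences

The next result shows that any locally best density is globally best among regular policies.

**THEOREM 14:** *For every reversible problem, $h$ is concave. All one-sided derivatives of $h-c$ have absolute value at most $|z_1-z_2|^2$.*

PROOF: Starting from the vectors $(1,0)$ and $(0,1)$, repeatedly replace one member of the pair by the sum of both. The densities $p/(p+q)$ of the members $u,v$ of a resulting pair bound a Farey interval. Recall that every irrational in $(0,1)$ lies inside arbitrarily short Farey intervals, and every rational in $(0,1)$ is the density of $u+v$ for some such pair.

By (5) and induction, there are blocks $X,Y$ such that

$$H_{A,B}(iu+jv)=H_{X,Y}(i,j)$$

for all nonnegative integers $i,j$, not both zero. Apply (13) and (14) to $X,Y$, divide by the length of the word, and use continuity. We obtain two properties of $h$ on each Farey interval.

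1. It lies above its chord.
2. It lies below an affine function that equals $h$ at the density of $u+v$.

Suppose that $h$ is not concave. After subtracting an affine function, we obtain a function $f$ whose minimum on some closed interval is smaller than both endpoint values. Let $\theta$ be its largest minimizer there.

If $\theta$ is irrational, property 1 fails on a short Farey interval around it. If $\theta$ is rational, property 2 gives a local affine majorant of $f$ that touches at $\theta$. Its slope is positive, because $f>f(\theta)$ immediately to the right. Then $f<f(\theta)$ immediately to the left, a contradiction.

For the last assertion, $A^nB$ and $B^nA$ are regular cycles. By (14) and $C\ge I$, each gains at most $|z_1-z_2|^2$ per cycle. Letting $n\to\infty$ bounds the derivatives of $h-c$ at 0 and 1, and concavity bounds the others. ■

### 4.3. A Guarantee Independent of the State Space

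We improve (13) by applying it to the blocks $N_k=B\circ A^k$. Abbreviate $\Lambda_{N_k}(m)$ to $\Lambda_k(m)$. For any block $X$, diagonalizing $Q_X$ shows that

$$\Lambda_X(m)=\max_x\{\gamma_X(x)-2|x-m|^2\},\qquad\gamma_X(x)=\min_m\{\Lambda_X(m)+2|x-m|^2\}.\tag{16}$$

These identities also hold for $X=A^0$, with $\Lambda_{A^0}=0$.

**LEMMA 15:** *For every $m$, the function $k\mapsto\Lambda_k(m)$ is concave on $[0,\infty)$.*

PROOF: By (3) and (16),

$$\Lambda_k(m)=\max_x\min_{m'}\big\{\Lambda_{A^k}(m')+\gamma_B(x)+2|F_{B^{1/2}}(x)-m'|^2-2|x-m|^2\big\}.$$

This quadratic expression is strictly convex in $m'$. It is strictly concave in $x$, since its quadratic part in $x$ is $(Q_B-I)[x]$. We may therefore interchange the maximum and minimum. This expresses $\Lambda_k(m)$ as the minimum over $m'$ of $\Lambda_{A^k}(m')$ plus a term independent of $k$.

Now,

$$\Lambda_{A^k}(m')=kc_A+2\big((I-Q_A^k)(I+Q_A^k)^{-1}\big)[m'-z_A].$$

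An eigenvalue $e^{-\lambda}$ of $Q_A$ contributes a nonnegative multiple of $\tanh(k\lambda/2)$. An eigenvalue zero contributes a nonnegative multiple of the indicator of $k>0$. These functions are concave on $[0,\infty)$, and a minimum of concave functions is concave. ■

Gains do not depend on $c_A$ and $c_B$, so take both to be zero in the next two proofs. By (14), the constant of the block $N_k$, for $k>0$, is then

$$L(k):=\min_m\Lambda_k(m)=D(A^kB)=2(C_{A^k}+C_B)^{-1}[z_A-z_B].$$

The following lemma limits the curvature of $L$, uniformly over all pairs of blocks.

**LEMMA 16:** *Suppose $z_A\ne z_B$. Let $s=r+\phi$, where $r\ge1$ is an integer and $0\le\phi<1$. Put $\ell=(1-\phi)L(r)+\phi L(r+1)$ and $\sigma=|2\phi-1|$. Then*

$$\frac{\sigma}{1+\sigma}\Big(1-\frac{\ell}{L(s)}\Big)\le\frac1{50}.\tag{17}$$

PROOF: Define $Q_A^k$ spectrally for $\operatorname{Re}k>0$, with $0^k=0$. Then $C_{A^k}$ is normal and has eigenvalues in the right half-plane. Thus, $C_{A^k}+C_B$ and its inverse have positive definite Hermitian parts. It follows that $L$ is analytic with positive real part in the right half-plane, and is real on the positive axis.

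By the Herglotz–Cauer theorem [5], every such function has the form

$$L(k)=ak+\int_{[0,\infty)}f_\tau(k)\,\nu(d\tau),\qquad f_\tau(k)=\frac{k}{k^2+\tau},$$

where $a\ge0$ and $\nu$ is a nonnegative measure. Put $u=r+i\sqrt\tau$ and take real parts in

$$\frac{1-\phi}{u}+\frac{\phi}{u+1}-\frac1{u+\phi}=\frac{\phi(1-\phi)}{u(u+1)(u+\phi)}.$$

With $b=1+(2r+1)/s\le4$, the result is

$$1-\frac{(1-\phi)f_\tau(r)+\phi f_\tau(r+1)}{f_\tau(s)}=\phi(1-\phi)\,\frac{b\tau-r(r+1)}{(r^2+\tau)((r+1)^2+\tau)}.$$

Let $K\ge0$ bound the last fraction for all $\tau\ge0$. Integration gives $1-\ell/L(s)\le K\phi(1-\phi)$. Since $\phi(1-\phi)=(1-\sigma^2)/4$, the left side of (17) is at most

$$K\sigma(1-\sigma)/4\le K/16.$$

We distinguish three cases.

If $r\ge2$, we may take $K=4/25$, because the denominator is at least $(2r+1)^2\tau$.

If $r=1$ and $\phi\ge1/7$, then $b\le29/8$. We may take $K=8/25$, because $64\tau^2-405\tau+656$ has negative discriminant.

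If $r=1$ and $\phi<1/7$, we may take $K=9/25$, because $9\tau^2-55\tau+86$ has negative discriminant. In this case, $\sigma(1-\sigma)\le10/49$, giving the bound $9/490<1/50$. ■

**THEOREM 17:** *For every reversible problem and every $\theta\in[0,1]$,*

$$h(\theta)-c(\theta)\ge\frac{49}{50}\big(h^*(\theta)-c(\theta)\big).$$

*If $c_1,c_2\ge0$, the best regular policy obtains at least 98% of the optimal performance over all mixing policies, including those without a density.*

PROOF: If $z_A=z_B$, all gains vanish by (13). Otherwise, with $c_A=c_B=0$, we prove that every word with $p$ letters $A$ and $q$ letters $B$ satisfies

$$H_{A,B}(p,q)\ge\tfrac{49}{50}D(w).\tag{18}$$

The case $pq=0$ is immediate, so assume by symmetry that $p\ge q\ge1$. Put $s=p/q$, use the notation of Lemma 16, and define

$$e=\min_m\{(1-\phi)\Lambda_r(m)+\phi\Lambda_{r+1}(m)\}-\ell.$$

By (15), $e$ is $\Gamma_0(\phi)$ for the pair $(N_{r+1},N_r)$. By Lemma 15, $\ell+e\le L(s)$.

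Write $w$ cyclically as $N_{k_1}\cdots N_{k_q}$, with $\sum_i k_i=p$. Proposition 11 gives $D(w)\le\sum_i\Lambda_{k_i}(m)$ for every $m$. At integer arguments, the concave function $k\mapsto\Lambda_k(m)$ lies below the line through its values at $r$ and $r+1$. Minimizing over $m$ gives

$$D(w)\le q(\ell+e).\tag{19}$$

On the other hand, apply Theorem 8 and (8) to the pair $(N_{r+1},N_r)$. By (6),

$$H_{A,B}(p,q)\ge q\Big(\ell+\frac e{1+\sigma}\Big).\tag{20}$$

The ratio of the right sides of (20) and (19) is

$$1-\frac{\sigma}{1+\sigma}\,\frac e{\ell+e}\ \ge\ 1-\frac{\sigma}{1+\sigma}\Big(1-\frac\ell{L(s)}\Big)\ \ge\ \frac{49}{50}.$$

This proves (18), and Lemma 5 gives the first assertion.

Restoring nonnegative constants $c_1,c_2$ preserves (18). Hence, every word of length $n$ has $D(w)\le\frac{50}{49}n\max h$, and Lemma 5 gives the second assertion. ■

## 5. SUFFICIENT CONDITIONS FOR EXACT OPTIMALITY

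Let $\rho$ denote the spectral radius.

**THEOREM 18:** *For a reversible problem, $h(\theta)=h^*(\theta)$ in each of the following cases.*

1. *Either $\theta$ or $1-\theta$ equals $2/n$ for an integer $n\ge4$.*
2. *For some integer $r\ge1$, we have $\rho(Q_1^rQ_2)\le1/17$ and $\theta\ge r/(r+1)$, or we have $\rho(Q_2^rQ_1)\le1/17$ and $\theta\le1/(r+1)$.*
3. *The operators $Q_1$ and $Q_2$ commute.*

Since $Q_a^r\to0$, case 2 covers an interval of densities at each end of $[0,1]$ for every reversible problem. It covers all densities when $\rho(Q_1Q_2)\le1/17$. Case 3 is an application of the classical convexity argument of [8,9], included for completeness.

PROOF: It suffices to prove $D(w)\le H_{A,B}(p,q)$ for words with the stated densities. Indeed, Lemma 5 then applies to the initial segments of a policy. For rational $\theta\in(0,1)$, we can first append $o(n)$ letters to a segment of length $n$ to make its density exact.

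*Case 1.* Here, $\phi$ is 0 or $1/2$, so $e=0$ or $\sigma=0$. The bounds (19) and (20) coincide.

*Case 2.* Put $\kappa=1/17$ and $\beta=1-\kappa$. We use induction on the length of $w$, over all pairs of blocks with arbitrary constants. We may assume $p\ge q\ge1$ and increase $r$ to $\lfloor p/q\rfloor$. Put $U=N_r$, $V=N_{r+1}$, and $\zeta=|z_V-z_U|$. Then

$$0\le Q_V\le Q_U\le\kappa I.$$

Let $\ell(k)$ be the affine function with $\ell(r)=c_U$ and $\ell(r+1)=c_V$. We first show that if $m$ is within distance $\zeta/\beta$ of both $z_U$ and $z_V$, then

$$\Lambda_k(m)\le\ell(k)-\zeta^2\qquad\text{for }k=r-1\text{ and }k=r+2.\tag{21}$$

Fix $x$, and put $\eta=(I-Q_A)(F_{B^{1/2}}(x)-z_A)$. By (3),

$$2\gamma_{N_k}(x)-\gamma_{N_{k-1}}(x)-\gamma_{N_{k+1}}(x)=Q_A^{k-1}[\eta]\qquad(k\ge1).$$

Also, $\delta:=F_U(x)-F_V(x)=Q_B^{1/2}Q_A^r\eta$. Since $\|Q_B^{1/2}Q_A^{r/2}\|^2=\|Q_U\|\le\kappa$,

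$$|\delta|^2\le\kappa Q_A^r[\eta]\le\kappa Q_A^{r-1}[\eta].$$

Consequently,

$$\gamma_{N_{r-1}}\le2\gamma_U-\gamma_V-|\delta|^2/\kappa,\qquad\gamma_{N_{r+2}}\le2\gamma_V-\gamma_U-|\delta|^2/\kappa.\tag{22}$$

Take $z_U$ as the origin, and write $t=|x|$ and $\mu=|m|\le\zeta/\beta$. From $\delta=(Q_U-Q_V)x-(I-Q_V)z_V$, we get $|\delta|\ge\beta\zeta-\kappa t$, and hence

$$|\delta|^2/\kappa\ge\beta^2\zeta^2/\kappa-2\beta\zeta t.$$

The first inequality in (22) now gives

$$\begin{aligned}\gamma_{N_{r-1}}(x)-2|x-m|^2-\ell(r-1)&\le2t^2-\beta(t-\zeta)^2-\frac{\beta^2\zeta^2}{\kappa}+2\beta\zeta t-2(t-\mu)^2\\&\le3\beta\zeta^2+8\zeta\mu+\Big(\frac4\beta-2\Big)\mu^2-\frac{\beta^2\zeta^2}{\kappa}\\&\le(2.83+8.5+2.55-15.05)\zeta^2\le-\zeta^2.\end{aligned}$$

The second line is obtained by maximizing over $t$. By (16), this proves (21) for $k=r-1$. The same estimate with $U$ and $V$ interchanged proves it for $k=r+2$.

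By Theorem 14 for the pair $(V,U)$, there is an affine function $\nu$ such that $\nu(r+\phi)$ majorizes the regular performance of this pair at every density $\phi$, with equality at $\phi=p/q-r$. We may choose it so that $\nu-\ell$ has slope at most $\zeta^2$ in absolute value. Moreover, $\nu-\ell$ is nonnegative at $r$ and $r+1$.

The concave function $\Lambda_k(m)-\ell(k)$ is also nonnegative at $r$ and $r+1$. By (21), it is therefore at most $-j\zeta^2$ when the integer $k\ge0$ has distance $j\ge1$ from $\{r,r+1\}$. For the points $m$ considered in (21), we conclude that

$$\Lambda_k(m)\le\nu(k)\qquad\text{for all integers }k\ge0,\ k\notin\{r,r+1\}.\tag{23}$$

Now write $w=N_{k_1}\cdots N_{k_q}$, and delete all blocks with $k_i\notin\{r,r+1\}$. The remaining word $w'$ in $U,V$ has fewer than $p+q$ letters. Since $\rho(Q_UQ_V)\le\kappa$, the induction hypothesis applies to it, whatever its density. Thus,

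$$D(w')\le\sum_{i\text{ kept}}\nu(k_i).$$

Let $R$ be the largest distance from a point of either periodic orbit of $w'$ to either of $z_U,z_V$. Each orbit point is within $\kappa R$ of one of these two points, so $R\le\zeta+\kappa R$. The minimizing sequence for $w'$ in Proposition 11 therefore stays within $\zeta/\beta$ of both points.

Extend that sequence to $w$ by keeping it constant across every deleted block. If $w'$ is empty, use the constant sequence $z_U$ and put $D(w')=0$. Proposition 11, (23), and (6) give

$$D(w)\le D(w')+\sum_{i\text{ deleted}}\nu(k_i)\le q\,\nu(p/q)=H_{A,B}(p,q).$$

*Case 3.* Simultaneous diagonalization reduces the problem to $E=\mathbb R$. Write $Q_A=a$ and $Q_B=b$, and take $c_A=c_B=0$. Solving for the periodic orbit gives

$$D(w)=(z_A-z_B)^2(1-b)^2\sum_{j\ge1}b^{j-1}\sum_{i=1}^q\big(1-a^{k_i+\cdots+k_{i+j-1}}\big),\tag{24}$$

with cyclic indices and $0^0=1$. For each $j$, the $q$ exponents are integers with sum $jp$. By concavity, the inner sum is largest when they differ by at most one. By (7), the regular cycle achieves this for all $j$ simultaneously. ■

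*Example 19:* For the machine repair example of [17], we have $a=0.8$, $b=0.7$, and $(z_A-z_B)^2=5$. Put $s=\theta/(1-\theta)$, and let $J$ be the piecewise linear interpolation of $k\mapsto1-0.8^k$ at the integers. By (24),

$$h(\theta)=\frac{f(s)}{1+s},\qquad f(s)=0.45\sum_{j\ge1}0.7^{j-1}J(js).$$

At $s=5/4$, grouping terms modulo 4 gives geometric series, and their derivatives, with ratio $0.7^4\,0.8^5$. To four decimals,

$$f'_-(5/4)=0.3488,\qquad h(5/9)=0.3435,\qquad f'_+(5/4)=0.3369.$$

The one-sided derivatives of $h$ have the sign of $f'_\pm-h$, so $5/9$ is a local maximizer. By Theorems 14 and 18, the regular policy of density $5/9$ is optimal among all mixing policies, as predicted by Conjecture 34 of [17].

## 6. CONCLUDING REMARKS

For reversible problems, the search over infinite decision sequences can be replaced by the maximization of one concave function on $[0,1]$. At each density, this improves on randomization and loses at most 2% of the attainable gain, independently of the number of states.

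These conclusions fail without a structural assumption. Let the state record the last three rules used, and pay a reward of 1 whenever the pattern $1100$ is completed. Both transition matrices have only the eigenvalues 0 and 1. No regular sequence contains this pattern, so $h=0$. On the other hand, $g(\theta)=\theta^2(1-\theta)^2$ and $h^*(1/2)=1/4$.

We have not proved exact optimality for all reversible problems, and we do not claim that $49/50$ is the best constant. We know no reversible example with $h<h^*$, and we conjecture that there is none. By (5) and induction, it would suffice to prove the following for every pair of blocks: among the words with $p$ letters $A$ and $q\le p$ letters $B$, some maximizer of $D$ has no two cyclically adjacent letters $B$.
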